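# Which Vectorial $(S)_+$ Conditions Give Solutions of Vector Variational Inequalities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal Z$ be a real normed space ordered by a closed convex cone $C\ne\mathcal Z$ with nonempty interior. Each closed cone $D\subset\mathcal Z$, convex or not, defines a vectorial $(S)_+$ condition in which $D$ replaces the nonpositive numbers. We prove that this condition guarantees solutions of vector variational inequalities, for continuous operators on weakly compact convex sets, exactly when every component of $\mathcal Z\setminus D$ lies in a half-space $\{\xi>0\}$ with $\xi$ a positive functional. In particular, the componentwise $(S)_+$ condition is insufficient already for two criteria. If $D-C\subset D$ and $D$ fails the criterion, there is a counterexample which is the derivative of a cubic map, and there are continuous counterexamples on every noncompact, weakly compact convex subset of a reflexive Banach space. For affine operators and finite-dimensional $\mathcal Z$, the cone $D=-C$ suffices.

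**Key Words.** Vector variational inequalities, $(S)_+$ condition, scalarization, vector optimization, polynomial operators.

## 1. Introduction

Throughout, $\mathcal Z$ is a real normed space and $C\neq\mathcal Z$ is a closed convex cone in $\mathcal Z$ with $\operatorname{Int}C\ne\emptyset$. For a real Hausdorff locally convex space $X$, we write $\mathcal L_b(X,\mathcal Z)$ for the space of continuous linear maps $X\to\mathcal Z$ with the topology of uniform convergence on bounded sets. Given a nonempty convex set $K\subset X$ and $T:K\to\mathcal L_b(X,\mathcal Z)$, a solution of the vector variational inequality $\mathrm{VVI}(T,K,C)$ is a point $x\in K$ with

$$\langle Tx,y-x\rangle\notin-\operatorname{Int}C,\quad\text{for all }y\in K.$$

The problem goes back to Giannessi (Ref. 1). For $\mathcal Z=\mathbb R$ and $C=\mathbb R_+$, it is the variational inequality $\mathrm{VI}(T,K)$.

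On a weakly compact set, continuity of $T$ does not ensure a solution (Ref. 2). Guo and Yao (Ref. 3) obtained solutions of $\mathrm{VI}(T,K)$ in reflexive Banach spaces by adding Browder's $(S)_+$ condition,

$$x_\alpha\rightharpoonup x\ \text{ and }\ \limsup\,\langle Tx_\alpha,x_\alpha-x\rangle\le0\ \Longrightarrow\ x_\alpha\to x.$$

Chiang and Yao (Ref. 4) gave a vector version, using a set-valued limit superior which is recalled in Remark 3.1. For finite-dimensional $\mathcal Z$, their result reads as follows.

**Theorem 1.1.** See Ref. 4, Corollary 4.1. Let $\dim\mathcal Z<\infty$, let $K\subset X$ be nonempty, convex, and weakly compact, and let $T:K\to\mathcal L_b(X,\mathcal Z)$ be continuous. Suppose that, for nets in $K$,

$$x_\alpha\rightharpoonup x\ \text{ and }\ \operatorname{Limsup}\,\langle Tx_\alpha,x_\alpha-x\rangle\subset(\operatorname{Int}C)^c\ \Longrightarrow\ x_\alpha\to x.$$

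Then $\mathrm{VVI}(T,K,C)$ is solvable.

Here, "$\le0$" has been translated as "not in $\operatorname{Int}C$". This choice is demanding. For $C=\mathbb R^m_+$ and $T=(T_1,\dots,T_m)$, it requires convergence as soon as one criterion has $\langle T_ix_\alpha,x_\alpha-x\rangle\le0$. An equally natural translation is the componentwise condition

$$x_\alpha\rightharpoonup x\ \text{ and }\ \limsup\,\langle T_ix_\alpha,x_\alpha-x\rangle\le0\ \text{ for all }i\ \Longrightarrow\ x_\alpha\to x.\tag{1}$$

It allows different criteria to detect different losses of compactness. Many other translations are possible, so we ask: **which closed cones can take the place of $(\operatorname{Int}C)^c$?**

We answer this question for every closed cone in $\mathcal Z$. A cone gives an existence theorem if and only if its condition forces some positive scalarization of $T$ to be of class $(S)_+$, and a geometric test decides when this happens. Condition (1) fails the test for $m\ge2$. It is sufficient for affine operators, but not for quadratic ones, even when they are derivatives.

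Variants of the vectorial $(S)_+$ condition, including forms for bifunctions and multivalued maps, were studied by Fang and Huang (Ref. 5) and by Chiang (Refs. 6–7). These works give sufficient conditions for existence. The closest converse known to us is due to Ernst and Théra (Ref. 8). They showed that a bounded linear operator on a Hilbert space gives solvable scalar inequalities on all bounded closed convex sets exactly when it is pseudomonotone in the sense of Brezis. We know of no earlier classification of the cones, and no earlier result deciding whether (1) suffices.

Section 2 defines the condition attached to a cone, and Section 3 proves the classification (Theorem 3.1). Section 4 treats cubic vector optimization problems and Section 5 treats affine operators. In Section 6, we show that, for order-compatible cones in the reflexive setting, the failure occurs on every noncompact, weakly compact convex set.

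We write $A^c$ for the complement and $\operatorname{co}(A)$ for the convex hull of a set $A$. The symbol $\rightharpoonup$ denotes weak convergence, and $t^\pm=\max\{\pm t,0\}$. All polynomial maps between normed spaces are understood to be continuous.

## 2. The $(S)_D$ Condition

By a closed cone we mean a nonempty closed set $D\subset\mathcal Z$ with $tD\subset D$ for all $t\ge0$. Convexity is not assumed. We call $D$ a *lower cone* if, in addition, $D-C\subset D$.

An operator $T:K\to\mathcal L_b(X,\mathcal Z)$ is *of class $(S)_D$* if, for every net $\{x_\alpha\}$ in $K$ and every $x\in K$,

$$x_\alpha\rightharpoonup x\ \text{ and }\ \operatorname{dist}(\langle Tx_\alpha,x_\alpha-x\rangle,D)\to0\ \Longrightarrow\ x_\alpha\to x.$$

For $D=(-\infty,0]\subset\mathbb R$, this is the $(S)_+$ condition. For $D=-\mathbb R^m_+$, it is (1).

The cone $D$ is *admissible* if $\mathrm{VVI}(T,K,C)$ is solvable for every $X$, every nonempty weakly compact convex $K\subset X$, and every continuous $T:K\to\mathcal L_b(X,\mathcal Z)$ of class $(S)_D$.

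For general $\mathcal Z$, Ref. 4 works with the $\mathcal L$-topology, which is generated by all continuous linear maps $X\to\mathcal Z$. It equals the weak topology when $\dim\mathcal Z<\infty$, and it always agrees with the weak topology on $\mathcal L$-compact sets. Our existence results therefore cover such sets. When $\dim\mathcal Z=\infty$, the sets in our counterexamples are weakly compact but need not be $\mathcal L$-compact.

Fix $e\in\operatorname{Int}C$ and put

$$\Xi=\{\xi\in\mathcal Z^*:\ \xi\ge0\text{ on }C,\ \xi(e)=1\}.$$

This set is nonempty. It is bounded because $C$ contains a ball around $e$. Each $\xi\in\Xi$ is strictly positive on $\operatorname{Int}C$.

**Lemma 2.1.**

(i) A point solves $\mathrm{VVI}(T,K,C)$ if and only if it solves $\mathrm{VI}(\xi\circ T,K)$ for some $\xi\in\Xi$.

(ii) Let $\Omega\subset\mathcal Z$ be open, invariant under multiplication by positive numbers, and not contained in $\{\xi>0\}$ for any $\xi\in\Xi$. For each $\lambda>0$, there are $z_1,\dots,z_k\in\Omega$ such that

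$$z_1+\dots+z_k\in-\operatorname{Int}C,\qquad\min_j\xi(z_j)\le-\lambda\quad\text{for all }\xi\in\Xi.$$

**Proof.** By the separation theorem, a nonempty convex set misses $-\operatorname{Int}C$ if and only if some $\xi\in\Xi$ is nonnegative on it. Applied to $\langle Tx,K-x\rangle$, this gives (i).

In (ii), no $\xi\in\Xi$ is nonnegative on $\Omega$, since it would then be positive on this open set. Hence $\operatorname{co}(\Omega)$ meets $-\operatorname{Int}C$, and there are $z_j\in\Omega$ with sum in $-\operatorname{Int}C$. After multiplying them by a large number, we have $\sum_jz_j+k\lambda e\in-C$. This gives the last inequality. □

If $D\ne\mathcal Z$ is a lower cone, then

$$D^c+C\subset D^c,\qquad\operatorname{Int}C\subset D^c,\qquad D^c\text{ is connected}.\tag{2}$$

The first inclusion restates $D-C\subset D$. For the second, write $c\in\operatorname{Int}C$ as $\varepsilon z+(c-\varepsilon z)$, with $z\in D^c$ and $\varepsilon>0$ small. Finally, for $z,z'\in D^c$, the convex sets $z+C$ and $z'+C$ lie in $D^c$ and intersect.

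In the examples, we verify $(S)_D$ by means of sequences.

**Lemma 2.2.** Let $K$ be a weakly compact subset of a Banach space $X$. Suppose that, whenever $y_n\rightharpoonup x$ in $K$ and $\inf_n\|y_n-x\|>0$, a subsequence of $\langle Ty_n,y_n-x\rangle$ converges to a point of $D^c$. Then $T$ is of class $(S)_D$.

**Proof.** Suppose that $(S)_D$ fails at $x$, and put $d(y)=\operatorname{dist}(\langle Ty,y-x\rangle,D)$. For some $\varepsilon>0$, the point $(x,0)$ is in the weak closure of

$$\{(y,d(y)):\ y\in K,\ \|y-x\|\ge\varepsilon,\ d(y)\le1\}\subset X\times\mathbb R.$$

In a Banach space, each point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set (Ref. 9). Such a sequence contradicts the hypothesis, since $D$ is closed. □

## 3. Admissible Cones

Our main result is the following.

**Theorem 3.1.** For a closed cone $D\subset\mathcal Z$, the following are equivalent:

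(i) $D$ is admissible.

(ii) For each connected component $\Omega$ of $D^c$, there is a $\xi\in\Xi$ with $\xi>0$ on $\Omega$.

(iii) For each continuous operator $T$ of class $(S)_D$ on a nonempty weakly compact convex set, there is a $\xi\in\Xi$ such that $\xi\circ T$ is of class $(S)_+$.

If these conditions fail, there is a polynomial operator of class $(S)_D$ on the positive part of the unit ball of $\ell^2$ whose vector variational inequality has no solution.

In view of (2), we obtain a simpler test for lower cones.

**Corollary 3.1.** A lower cone is admissible if and only if it contains $\{\xi\le0\}$ for some $\xi\in\Xi$.

**Corollary 3.2.** Let $\mathcal Z=\mathbb R^m$ and $C=\mathbb R^m_+$, with $m\ge2$.

(i) For $1\le j\le m$, the cone $D_j$ of vectors with at least $j$ nonpositive coordinates is admissible if and only if $j=1$. Here, $D_1=(\operatorname{Int}C)^c$ and $D_m=-C$.

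(ii) The cone $C\cup(-C)$, which contains no half-space, is admissible if and only if $m=2$.

**Proof.** (i) Each $D_j$ is a lower cone, and $D_1$ contains $\{z:z_1\le0\}$. For $j\ge2$, the $m$ vectors having one coordinate $-m$ and all others $1$ lie in $D_j^c$. Their sum is $(-1,\dots,-1)$, so no $\xi\in\Xi$ is positive on all of them.

(ii) The complement is the union of the convex sets $U_{ij}=\{z:z_i>0>z_j\}$. For $m=2$, its components are $U_{12}$ and $U_{21}$, and a coordinate is positive on each. For $m\ge3$, it is connected, since $U_{ij}$ meets $U_{il}$ and $U_{lj}$ for distinct $i,j,l$. Being symmetric about $0$, it lies in no set $\{\xi>0\}$. □

We prepare the proof of Theorem 3.1 with two lemmas and two propositions. Until the end of the proof of Proposition 3.1, $K$ is nonempty, convex, and weakly compact, and $T$ is continuous. For $x,y\in K$, put

$$\varphi_x(y)=\langle Ty,y-x\rangle.$$

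Each $\varphi_x$ is continuous on $K$, because $K-K$ is bounded and

$$\varphi_x(y')-\varphi_x(y)=\langle Ty'-Ty,y'-x\rangle+\langle Ty,y'-y\rangle.$$

The first lemma is the usual finite-dimensional approximation, as in Refs. 3–4.

**Lemma 3.1.** For each $\xi\in\Xi$, there is a net $y_\alpha\rightharpoonup x$ in $K$ such that, for each $y\in K$, eventually $\xi\langle Ty_\alpha,y-y_\alpha\rangle\ge0$. If $y_\alpha\to x$, then $x$ solves $\mathrm{VVI}(T,K,C)$.

**Proof.** For each nonempty finite $A\subset K$, the problem $\mathrm{VI}(\xi\circ T,\operatorname{co}(A))$ has a solution $y_A$ by the Hartman–Stampacchia theorem (Ref. 10). Order the sets $A$ by inclusion and take a weakly convergent subnet. The last assertion follows from the continuity of $\varphi_y$ and Lemma 2.1(i). □

We say that a net $\{y_\alpha\}$ in $K$ *escapes at $x$* if $y_\alpha\rightharpoonup x$ and there is a continuous seminorm $p$ with $p(y_\alpha-x)\ge1$ for all $\alpha$. A net which converges to $x$ weakly, but not in $X$, has a subnet escaping at $x$. By adding seminorms, we may use the same $p$ for two escaping nets.

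**Lemma 3.2.** Let $p$ be a continuous seminorm. Suppose that $p(u)\ge1$, $p(u'_\beta)\ge1$, and $u'_\beta\rightharpoonup0$. Then, for all sufficiently large $\beta$,

$$p((1-\tau)u+\tau u'_\beta)\ge1/4,\quad\text{for all }\tau\in[0,1].$$

**Proof.** Choose $g\in X^*$ with $|g|\le p$ and $g(u)=p(u)$. Eventually $|g(u'_\beta)|\le1/8$. The number $\rho=p((1-\tau)u+\tau u'_\beta)$ then satisfies

$$\rho\ge(1-\tau)p(u)-\tau/8,\qquad\rho\ge\tau-(1-\tau)p(u).$$

Twice the first inequality plus the second gives $3\rho\ge3/4$. □

**Proposition 3.1.** Let $T$ be of class $(S)_D$, and suppose that $K$ contains an escaping net. There is a single component $\Omega$ of $D^c$ such that, for every $x\in K$ and every net $\{y_\alpha\}$ escaping at $x$, eventually $\varphi_x(y_\alpha)\in\Omega$.

**Proof.** First, let $\{y_\alpha\}$ and $\{y'_\beta\}$ escape at the same point $x$, with seminorm $p$. By $(S)_D$, there is a convex weak neighborhood $W$ of $0$ such that

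$$y\in K\cap(x+W)\ \text{ and }\ p(y-x)\ge1/4\ \Longrightarrow\ \varphi_x(y)\notin D.$$

Fix $\alpha$ with $y_\alpha\in x+W$. By Lemma 3.2, $\varphi_x$ maps the segment $[y_\alpha,y'_\beta]$ into $D^c$ for all large $\beta$. Any two such indices $\alpha$ can be compared through a common $\beta$. Thus the values along both nets lie eventually in one component, which depends only on $x$. Call it $\Omega(x)$.

Next, suppose that there are nets escaping at $x$ and at $x'$, with seminorm $p$. We show that $\Omega(x)=\Omega(x')$. By Lemma 3.2, for each weak neighborhood $W$ of $0$ we can choose

$$u_W\in(K-x)\cap W,\qquad u'_W\in(K-x')\cap W$$

such that $p\ge1/4$ on $[u_W,u'_W]$.

The function $\psi=\varphi_x-\varphi_{x'}$ is continuous and $[x,x']$ is compact. Hence there are a number $L$ and a neighborhood $U$ of $0$ in $X$ with $\|\psi\|\le L$ on $K\cap([x,x']+U)$. Choose $s\in(0,1]$ with $s(K-K)\subset U$, and put

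$$x_\tau=(1-\tau)x+\tau x',\qquad y_W(\tau)=x_\tau+s\big((1-\tau)u_W+\tau u'_W\big)\in K.$$

Since $\varphi_{x_\tau}=\varphi_x-\tau\psi$, the path $\tau\mapsto\varphi_{x_\tau}(y_W(\tau))$ is continuous on $[0,1]$.

We claim that this path avoids $D$ for all sufficiently small $W$. Otherwise, along a subnet, it meets $D$ at parameters $\tau_W\to\tau$. Then $y_W(\tau_W)\rightharpoonup x_\tau$ and

$$\operatorname{dist}\big(\varphi_{x_\tau}(y_W(\tau_W)),D\big)\le L|\tau_W-\tau|\to0.$$

By $(S)_D$, $y_W(\tau_W)\to x_\tau$. This is impossible, because $x_{\tau_W}\to x_\tau$ and $p(y_W(\tau_W)-x_{\tau_W})\ge s/4$.

The nets $\{y_W(0)\}$ and $\{y_W(1)\}$ escape at $x$ and $x'$, respectively. For small $W$, the path therefore joins $\Omega(x)$ to $\Omega(x')$ within $D^c$. □

The next proposition provides the counterexample. Its quadratic term is the nonlinearity of the dyadic model of turbulence, taken with constant coefficients, and we use the familiar energy flux identity of that model; see Ref. 11.

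**Proposition 3.2.** Let $\Omega$ be a component of $D^c$ which is not contained in $\{\xi>0\}$ for any $\xi\in\Xi$. Let

$$K=\{y=(y_n)_{n\ge0}\in\ell^2:\ y_n\ge0\text{ for all }n,\ \|y\|\le1\}.$$

There is a polynomial operator $T$, of class $(S)_D$ on $K$, such that $\mathrm{VVI}(T,K,C)$ has no solution.

**Proof.** *Construction.* The set $\Omega$ is open, polygonally connected, and invariant under positive multiples. Take $z_1,\dots,z_k$ from Lemma 2.1(ii) with $\lambda=3$. Choose a polygonal path $[0,1]\to\Omega$ which visits all $z_j$ at times in $[1/4,1/2]$ and ends at a very small positive multiple of $z_1$. Uniform approximation gives a polynomial $q:\mathbb R\to\mathcal Z$ with $q([0,1])\subset\Omega$ and

$$|\xi q(1)|\le1,\qquad\min_{1/4\le r\le1/2}\xi q(r)\le-2,\quad\text{for all }\xi\in\Xi.\tag{3}$$

Put $c(r)=rq(r)$, and let $d(r,s)$ be the polynomial $(c(r)-c(s))/(r-s)$. Note that $d(r,0)=q(r)$. Choose $A$ such that $|\xi d|+1\le A$ on $[0,1]^2$ for all $\xi\in\Xi$. Then choose $M\ge A$ so large that $\eta=\sqrt{2A/M}$ satisfies

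$$|\xi q(r)-\xi q(s)|<1,\quad\text{for }\xi\in\Xi,\ \ r,s\in[0,1],\ \ |r-s|\le\eta.\tag{4}$$

Let $Q_n$ be the projection onto the coordinates $i\ge n$, and write $E_n=E_n(y)=\|Q_ny\|^2$. With $y_{-1}=0$, define

$$\langle Ty,v\rangle=\sum_{n\ge0}y_nv_n\,d(E_n,E_{n+1})+M\Big[\sum_{n\ge0}(y_ny_{n+1}-y_{n-1}^2)v_n-4(1-E_0)v_0\Big]e.$$

The quadratic forms $E_n$ have norm one. Hence $T$ is a polynomial map from $\ell^2$ to $\mathcal L_b(\ell^2,\mathcal Z)$, and it is bounded on $K$. Since $y_n^2=E_n-E_{n+1}$, both sums telescope for $v=Q_ny$:

$$\langle Ty,Q_ny\rangle=c(E_n)-My_{n-1}^2y_n\,e,\quad n\ge1,\tag{5}$$

$$\langle Ty,y\rangle=c(E_0)-4M(1-E_0)y_0\,e.\tag{6}$$

*The $(S)_D$ condition.* Let $y^i\rightharpoonup x$ in $K$ with $\|y^i-x\|^2\to\rho>0$. Then $E_n(y^i)\to E_n(x)+\rho$ for each $n$; in particular, $\rho\le1$. Write

$$y^i-x=(I-Q_n)(y^i-x)+Q_ny^i-Q_nx.$$

The first term tends to $0$ in norm as $i\to\infty$. By (5), for $n\ge1$,

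$$\limsup_i\big\|\langle Ty^i,y^i-x\rangle-c(E_n(x)+\rho)+Mx_{n-1}^2x_ne\big\|\le\|Q_nx\|\sup_{y\in K}\|Ty\|.$$

Letting $n\to\infty$, we get $\langle Ty^i,y^i-x\rangle\to\rho\,q(\rho)\in\Omega$. By Lemma 2.2, $T$ is of class $(S)_D$.

*Absence of solutions.* Suppose that $y$ solves $\mathrm{VI}(\xi\circ T,K)$ for some $\xi\in\Xi$, and identify $\xi\circ Ty$ with $g\in\ell^2$. Then $y$ minimizes $\langle g,\cdot\rangle$ over $K$. The constraint $\|v\|^2\le1$ satisfies Slater's condition on the positive cone, so there is a $\mu\ge0$ with

$$\mu(1-E_0)=0,\qquad g_n+\mu y_n\ge0,\qquad(g_n+\mu y_n)y_n=0.\tag{7}$$

If $\mu>0$, then $E_0=1$, and (6)–(7) give $\mu=-\xi q(1)$. Thus $\mu\le1$ in all cases. From (5) and (7),

$$E_n\big(\xi q(E_n)+\mu\big)=My_{n-1}^2y_n,\quad n\ge1.\tag{8}$$

The left side is also nonnegative for $n=0$, by (6)–(7). Consequently,

$$\xi q(E_n)\ge-1,\quad\text{whenever }E_n>0.\tag{9}$$

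For $n\ge1$, the inequality in (7) gives $My_{n-1}^2\le(A+My_{n+1})y_n\le2My_n$. Together with (8), this yields

$$y_{n-1}^4\le2y_{n-1}^2y_n\le2A/M=\eta^2.$$

For $n=0$, the same inequality gives $4M(1-E_0)\le2M$, so $E_0\ge1/2$.

Thus $E_n$ decreases from a value at least $1/2$ to $0$, in steps of size at most $\eta$. By (3), there is an $r\in[1/4,1/2]$ with $\xi q(r)\le-2$. Some $E_n$ lies in $[r,r+\eta]$, and (4) gives $\xi q(E_n)<-1$. This contradicts (9). By Lemma 2.1(i), $\mathrm{VVI}(T,K,C)$ has no solution. □

**Proof of Theorem 3.1.** Proposition 3.2 proves (i) $\Rightarrow$ (ii) and the last assertion.

Assume (ii), and let $T$ be as in (iii). If $K$ contains no escaping net, any $\xi\in\Xi$ will do. Otherwise, take $\Omega$ from Proposition 3.1 and $\xi\in\Xi$ positive on $\Omega$. For $z\in\Omega$, the open ball around $z$ of radius $\operatorname{dist}(z,D)$ lies in $\Omega$. Therefore

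$$\operatorname{dist}(z,D)\le\xi(z)/\|\xi\|,\quad\text{for }z\in\Omega.$$

If $\xi\circ T$ were not of class $(S)_+$, some net escaping at a point $x$ would satisfy $\limsup\xi\varphi_x(y_\alpha)\le0$. Its values lie eventually in $\Omega$, so $\operatorname{dist}(\varphi_x(y_\alpha),D)\to0$. This contradicts $(S)_D$ and proves (iii).

Assume (iii), and take the net of Lemma 3.1 for the corresponding $\xi$. Eventually $\xi\varphi_x(y_\alpha)\le0$. Hence $y_\alpha\to x$, and $x$ is a solution. This proves (i). □

**Remark 3.1.** For lower cones and $\dim\mathcal Z<\infty$, the classification is the same if one uses the limit superior of Ref. 4. For $E\subset\mathcal Z$, let $\operatorname{Sup}E$ consist of the points $z\in\overline E$ such that $z+\operatorname{Int}C$ misses $E$. Define $\operatorname{Inf}E$ likewise with $z-\operatorname{Int}C$. Then

$$\operatorname{Limsup}z_\alpha=\operatorname{Inf}\bigcup_\alpha\operatorname{Sup}S_\alpha,\qquad S_\alpha=\{z_\beta:\beta\succeq\alpha\}.$$

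Replace "$\operatorname{dist}(z_\alpha,D)\to0$" by "$\operatorname{Limsup}z_\alpha\subset D$" in the definition of $(S)_D$. If $D\supset\{\xi\le0\}$, a tail of the net in Lemma 3.1 has all values $\varphi_x(y_\alpha)$ in $D$. Its Limsup is then contained in $D$, and existence follows as before.

Conversely, let $\{z_\alpha\}$ be bounded with $\operatorname{Limsup}z_\alpha\subset D$, and let $z$ be a cluster point. Fix $\xi\in\Xi$, and let $w_\alpha$ maximize $\xi$ on $\overline{S_\alpha}\cap(z+C)$. Then $w_\alpha\in\operatorname{Sup}S_\alpha$. A cluster point $w$ of $\{w_\alpha\}$ lies in $z+C$ and in every $\overline{S_\alpha}$. The latter property shows that $w-\operatorname{Int}C$ misses every $\operatorname{Sup}S_\alpha$. Thus $w\in\operatorname{Limsup}z_\alpha$, and $z\in D-C\subset D$. It follows that $\operatorname{dist}(z_\alpha,D)\to0$.

All counterexamples in this paper are bounded operators. For lower cones and finite-dimensional $\mathcal Z$, they therefore satisfy the Limsup version of the condition as well.

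## 4. Vector Optimization Problems

If $f$ is a differentiable map into $\mathcal Z$, the solutions of $\mathrm{VVI}(f',K,C)$ are the Pareto critical points of $f$ on $K$. They include all local weakly efficient points. We show that restricting attention to derivatives makes no further lower cone sufficient for existence.

**Theorem 4.1.** Let $D$ be a lower cone which is not admissible. There are a separable Hilbert space $H$, a nonempty bounded closed convex set $K\subset H$, and a polynomial $f:H\to\mathcal Z$ of degree three such that $f'$ is of class $(S)_D$ on $K$ and $\mathrm{VVI}(f',K,C)$ has no solution.

The example uses a well-known phenomenon: semilinear equations on half-spaces can lack solutions because a solitary wave moves off to infinity; compare Ref. 12. Let $H_0=H^1(0,\infty)$, with inner product

$$(y|v)=\int_0^\infty(y'v'+yv)+y(0)v(0).$$

Its norm satisfies $\sup|y|\le\|y\|$. Put $K_0=\{y\in H_0:y\ge0,\ \|y\|\le1\}$ and

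$$a(y)=\frac13\int_0^\infty y^3,\qquad b(y)=\frac12\|y\|^2-\frac14(1-\|y\|^2)\,y(0).$$

Then

$$\langle a'(y),v\rangle=\int_0^\infty y^2v,\qquad\langle b'(y),v\rangle=\Big(1+\frac{y(0)}2\Big)(y|v)-\frac14(1-\|y\|^2)\,v(0).$$

**Lemma 4.1.** If $\lambda\ge30$, then $\mathrm{VI}(b'-\lambda a',K_0)$ has no solution.

**Proof.** Suppose that $y$ is a solution. Put $m_0=1+y(0)/2\in[1,3/2]$ and $\kappa=(1-\|y\|^2)/4\ge0$. Define $w\in H_0$ by

$$m_0(w|v)=\lambda\int_0^\infty y^2v+\kappa v(0),\quad v\in H_0.$$

Testing with $v=w^-$ shows that $w\ge0$. The variational inequality says that $y$ is the projection of $w$ onto $K_0$. Hence $y=w/\max\{1,\|w\|\}$, and

$$m(y|v)=\lambda\int_0^\infty y^2v+\kappa v(0),\quad v\in H_0,$$

where $m\ge m_0$, with equality if $\|y\|<1$. We have $y\neq0$, since $y=0$ would give $\kappa=1/4$ and contradict this equation.

The function $Y=\lambda y/m$ therefore belongs to $H^2(0,\infty)$ and is a nonzero, nonnegative classical solution of

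$$Y''=Y-Y^2,\qquad Y(0)-Y'(0)=\lambda\kappa/m^2.$$

Since $Y$ and $Y'$ vanish at infinity, $(Y')^2=Y^2-\frac23Y^3$. By uniqueness for the initial value problem, $Y$ has no zero. Thus $0<Y\le3/2$ and $|Y'|<Y$.

The boundary condition now gives $0<\lambda\kappa/m^2\le3$. In particular, $\|y\|<1$ and $m\le3/2$, so that

$$1-\|y\|^2=4\kappa\le27/\lambda.$$

By the first integral and uniqueness, $Y$ is the restriction of a translate of $U(s)=\frac32\operatorname{sech}^2(s/2)$. We have $\int_{\mathbb R}((U')^2+U^2)=\int_{\mathbb R}U^3=36/5$. Hence $\|Y\|^2\le36/5+9/4<10$ and $\|y\|^2<23/\lambda^2$. Adding the two estimates gives $1<27/\lambda+23/\lambda^2$, which is false for $\lambda\ge30$. □

**Lemma 4.2.** Let $y_n\rightharpoonup x$ in $K_0$, and put $u_n=y_n-x$. Along a subsequence, the limits

$$\rho=\lim\|u_n\|^2,\qquad\bar a=\lim\langle a'(y_n),u_n\rangle,\qquad\bar b=\lim\langle b'(y_n),u_n\rangle$$

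exist and satisfy $0\le\bar a\le\rho^{3/2}\le1$ and $\bar b\ge\rho$.

**Proof.** The three sequences are bounded, so we may assume that they converge. We have $\rho=\lim\|y_n\|^2-\|x\|^2\le1$ and $(y_n|u_n)\to\rho$. Also, $u_n\to0$ pointwise and $|u_n|\le1$. Hence $\bar b=(1+x(0)/2)\rho\ge\rho$.

By dominated convergence, $\int x^2u_n\to0$ and $\|xu_n\|_{L^2}\to0$. The second limit gives $\int xu_n^2\to0$. Therefore $\bar a=\lim\int u_n^3\le\rho^{3/2}$. Finally, $y_n^2u_n\ge x^2u_n$ pointwise, so $\bar a\ge0$. □

**Proof of Theorem 4.1.** By Corollary 3.1, Lemma 2.1(ii) applies to $D^c$. Take $z_1,\dots,z_k\in D^c$ for $\lambda=30$. Choose $L>0$ with $Le+z_j\in\operatorname{Int}C$ for all $j$. Then choose $N\ge1$ such that

$$\frac{L^3}N\sum_j\|z_j\|<\min_j\operatorname{dist}(z_j,D).\tag{10}$$

Let $H=H_0^k$, $K=K_0^k$, and

$$f(y_1,\dots,y_k)=\sum_{j=1}^kN^j\big[b(y_j)e+a(y_j)z_j\big].$$

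Suppose that $y$ solves $\mathrm{VI}(\xi\circ f',K)$ with $\xi\in\Xi$. Choose $j$ with $\xi(z_j)\le-30$. Varying only the $j$th coordinate shows that $y_j$ solves $\mathrm{VI}(b'+\xi(z_j)a',K_0)$, contrary to Lemma 4.1. Thus $\mathrm{VVI}(f',K,C)$ has no solution.

Now let $y^n\rightharpoonup x$ in $K$ with $\inf\|y^n-x\|>0$. Apply Lemma 4.2 in each coordinate. Along a subsequence,

$$\langle f'(y^n),y^n-x\rangle\to z=\sum_jN^j(\bar b_je+\bar a_jz_j),$$

and some $\bar b_j$ is positive. If $\bar a_j\le L^{-3}$, then $\bar b_j\ge\bar a_j^{2/3}\ge L\bar a_j$. In that case,

$$\bar b_je+\bar a_jz_j=(\bar b_j-L\bar a_j)e+\bar a_j(Le+z_j)$$

belongs to $C$, and to $\operatorname{Int}C$ if $\bar b_j>0$. If this case occurs for every $j$, then $z\in\operatorname{Int}C\subset D^c$.

Otherwise, let $l$ be the largest index with $\bar a_l>L^{-3}$. Then

$$z\in N^l\bar a_l(z_l+w)+C,\qquad w=\sum_{j<l}N^{j-l}(\bar a_j/\bar a_l)z_j.$$

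By (10), $z_l+w\in D^c$, and by (2), $z\in D^c$. Lemma 2.2 completes the proof. □

**Example 4.1.** For $C=\mathbb R^2_+$ and $D=-C$, take $e=(1,1)$, $z_1=(1,-61)$, and $z_2=(-61,1)$. For large $N$, the two objectives

$$f_1=b(y_1)+a(y_1)+N[b(y_2)-61a(y_2)],$$

$$f_2=b(y_1)-61a(y_1)+N[b(y_2)+a(y_2)]$$

have no Pareto critical point on $K_0\times K_0$, although $(f_1',f_2')$ satisfies (1).

## 5. Affine Case

The operator in Theorem 4.1 is quadratic. For finite-dimensional $\mathcal Z$, this degree is the least possible. Indeed, every lower cone $D$ contains $-C$, so $(S)_D$ implies $(S)_{-C}$, and the following theorem applies. Its proof adapts the standard argument for the convexity of the joint essential numerical range; see Ref. 13.

**Theorem 5.1.** Let $\dim\mathcal Z<\infty$ and let $K\subset X$ be nonempty, convex, and weakly compact. Let $Ty=Ay+g$, where $A:X\to\mathcal L_b(X,\mathcal Z)$ is continuous and linear and $g\in\mathcal L_b(X,\mathcal Z)$. If $T$ is of class $(S)_{-C}$ on $K$, then $\mathrm{VVI}(T,K,C)$ has a solution.

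**Proof.** The map $q(u)=\langle Au,u\rangle$ is bounded on $K-K$. Since $\dim\mathcal Z<\infty$, the bilinear map $\langle Au,v\rangle$ is weakly continuous in each variable. Thus, for $y_\alpha\rightharpoonup x$ in $K$ and $y\in K$,

$$\langle Ty_\alpha,y-y_\alpha\rangle+q(y_\alpha-x)\to\langle Tx,y-x\rangle.\tag{11}$$

Let $\Gamma$ consist of the positive multiples of all limits $\lim q(y_\alpha-x)$, where $x\in K$ and $\{y_\alpha\}$ escapes at $x$. By (11) with $y=x$ and by $(S)_{-C}$, the set $\Gamma$ misses $-C$.

We show that $\Gamma$ is convex. Let $z,z'$ be limits given by nets escaping at $x,x'$ with seminorm $p$, and let $0<\tau<1$. Given a weak neighborhood $W$ of $0$ and $\varepsilon>0$, choose first $u=y_\alpha-x$ and then $u'=y'_\beta-x'$ so that:

- $u,u'\in W$ and $p((1-\tau)u+\tau u')\ge1/4$;
- each of $q(u)-z$, $q(u')-z'$, $\langle Au,u'\rangle$, and $\langle Au',u\rangle$ has norm less than $\varepsilon$.

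This is possible by Lemma 3.2. The points $(1-\tau)(x+u)+\tau(x'+u')$, indexed by $(W,\varepsilon)$, form a net escaping at $(1-\tau)x+\tau x'$. Hence $(1-\tau)^2z+\tau^2z'\in\Gamma$. As $\tau$ is arbitrary, $\Gamma$ is convex.

By separation, some $\xi\in\Xi$ is nonnegative on $\Gamma$; if $\Gamma$ is empty, take any $\xi$. Consider the net of Lemma 3.1 for this $\xi$. Each of its subnets has a further subnet which either converges in $X$, so that $q(y_\alpha-x)\to0$, or escapes with $q(y_\alpha-x)$ convergent. Therefore $\liminf\xi q(y_\alpha-x)\ge0$. Now (11) gives $\xi\langle Tx,y-x\rangle\ge0$ for all $y\in K$. □

## 6. Arbitrary Noncompact Sets

On a compact convex set, every continuous operator has a solution to its vector variational inequality (Ref. 4, Theorem 4.3). In reflexive spaces, the condition given by a nonadmissible lower cone does not extend this conclusion to any other weakly compact convex set.

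**Theorem 6.1.** Let $D$ be a lower cone which is not admissible, and let $K$ be a nonempty weakly compact convex subset of a reflexive Banach space $X$. The following are equivalent:

(i) $\mathrm{VVI}(T,K,C)$ is solvable for every bounded continuous $T:K\to\mathcal L_b(X,\mathcal Z)$ of class $(S)_D$.

(ii) $K$ is norm compact.

The construction follows Klee's idea of destroying fixed points by pushing along a ray (Ref. 14). We use several rays, at widely separated scales.

**Proof.** Only (i) $\Rightarrow$ (ii) needs proof. We assume that $K$ is not norm compact and construct an operator without solutions.

*Preliminaries.* By Troyanski's theorem, we may renorm $X$ so that $X$ and $X^*$ are locally uniformly convex. The duality map $J:X\to X^*$ is then single-valued, continuous, monotone, and of class $(S)_+$, with $\|Jy\|=\|y\|$ and $\langle Jy,y\rangle=\|y\|^2$; see Refs. 15–16.

After translating $K$, we find in it a weakly null sequence $\{u_n\}$ with $\inf\|u_n\|>0$. By the Bessaga–Pełczyński selection principle (Ref. 9), we may take it to be basic. It then has a bounded biorthogonal sequence $\{u_n^*\}$ in $X^*$. Pass to a subsequence along which $u_n^*$ converges weakly. The limit vanishes on every $u_n$, so after subtracting it we may assume that $u_n^*\rightharpoonup0$.

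Take $z_1,\dots,z_k\in D^c$ with sum in $-\operatorname{Int}C$. For sufficiently small $\theta\in(0,1)$ and $\delta>0$, we have

$$\sum_j(1/k-t_j)z_j\in-\delta e-C,\quad\text{if }0\le t_j\le3\theta^j\text{ for all }j,\tag{12}$$

$$\sum_{j\in I}t_jz_j\in D^c,\quad\text{if }\emptyset\neq I\subset\{1,\dots,k\}\text{ and }\theta^j\le t_j\le3\theta^j\text{ for }j\in I.\tag{13}$$

For (13), divide by $t_l$ with $l=\min I$; the result is $z_l+O(\theta)$. Also fix $\Lambda>0$ with $z_j-(\Lambda/k)e\in-C$ for all $j$.

*Construction.* Split the biorthogonal system into $k$ infinite systems $(u_{j,n},u^*_{j,n})_{n\ge0}$. Let $\gamma_j:[0,\infty)\to K$ be affine between consecutive integers, with $\gamma_j(n)=u_{j,n}$. Put

$$\gamma_j^*(s)=\sum_{n\ge0}\min\{1,(2-|s-n|)^+\}\,u^*_{j,n}.$$

The paths $\gamma_j$ and $\gamma_j^*$ are bounded, norm continuous, and weakly null as $s\to\infty$. The pairing $\langle\gamma_j^*(s),\gamma_i(s')\rangle$ vanishes for $i\ne j$. For $i=j$, it lies in $[0,1]$ and equals $1$ when $s=s'$. Let $R=\sup_{j,s}\|\gamma_j^*(s)\|$.

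Let $\psi_j$ be $0$ on $(-\infty,2\theta^j]$, $1$ on $[3\theta^j,\infty)$, and affine in between. Define

$$h_j(y)=\int_0^\infty\psi_j\Big(\sup_{s'\ge s}\langle\gamma_j^*(s'),y\rangle\Big)\,ds.$$

The supremum is $R$-Lipschitz in $y$ and tends to $0$ as $s\to\infty$. The integrand therefore vanishes for large $s$, locally uniformly in $y$. Thus $h_j$ is finite and continuous.

The following objects depend continuously on $y\in K$:

$$w_j=\gamma_j(h_j(y)),\qquad w_j^*=\gamma_j^*(h_j(y)),\qquad t_j=\langle w_j^*,y\rangle,$$

$$P_yv=\sum_j\langle w_j^*,v\rangle w_j,\qquad r=y-P_yy,\qquad\omega=(1-R\|r\|/\theta^k)^+.$$

They satisfy

$$t_j\le3\theta^j\ \text{ always},\qquad t_j\ge\theta^j\ \text{ if }h_j(y)>0\text{ and }\omega>0.\tag{14}$$

Indeed, if $t_j>3\theta^j$, then $\langle\gamma_j^*(s'),y\rangle>3\theta^j$ for some $s'>h_j(y)$. The integrand would equal $1$ on $[0,s']$, which is impossible. If $h_j(y)>0$ and $\omega>0$, then for some $s$,

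$$2\theta^j<\langle\gamma_j^*(s),y\rangle=t_j\langle\gamma_j^*(s),w_j\rangle+\langle\gamma_j^*(s),r\rangle\le t_j^++\theta^j.$$

This proves (14).

For $\varepsilon>0$, define a bounded continuous operator on $K$ by

$$\langle Ty,v\rangle=\omega\sum_j\langle w_j^*,v\rangle(z_j-\Lambda t_j^-e)+\big[\langle Jr,v-P_yv\rangle+\varepsilon\langle Jy,v\rangle\big]e.\tag{15}$$

*Absence of solutions.* Given $y\in K$, put $v=k^{-1}\sum_jw_j-y\in K-y$. Then $\langle w_j^*,v\rangle=1/k-t_j$ and $v-P_yv=-r$. If $t_j<0$, we have

$$(1/k-t_j)(z_j-\Lambda t_j^-e)=z_j/k+t_j^-\big(z_j-(\Lambda/k)e\big)-\Lambda(t_j^-)^2e\in z_j/k-C.$$

Applying (12) to the numbers $t_j^+$, we obtain

$$\langle Ty,v\rangle\in-\big(\omega\delta+\|r\|^2-\varepsilon\langle Jy,v\rangle\big)e-C.$$

The quantity $\omega\delta+\|r\|^2$ has a positive lower bound, and $\langle Jy,v\rangle$ is bounded. For a sufficiently small fixed $\varepsilon$, we have $\langle Ty,v\rangle\in-\operatorname{Int}C$ for every $y\in K$. Thus there is no solution.

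*The $(S)_D$ condition.* Let $y_n\rightharpoonup x$ in $K$ with $\inf\|y_n-x\|>0$. Pass to a subsequence such that each $h_j(y_n)$ converges in $[0,\infty]$, $t_j(y_n)\to\bar t_j$, and $\omega(y_n)\to\bar\omega$. Let $I$ be the set of $j$ with $h_j(y_n)\to\infty$.

For $j\notin I$, both $w_j$ and $w_j^*$ converge in norm, so $\langle w_j^*,y_n-x\rangle\to0$. For $j\in I$, both are weakly null, so $\langle w_j^*,x\rangle\to0$ and $\langle w_j^*,y_n-x\rangle\to\bar t_j$. It follows that $x-P_{y_n}x$ converges in norm to some $\bar r$, and that $P_{y_n}(y_n-x)\rightharpoonup0$. Writing $r_n=r(y_n)$, we get

$$r_n\rightharpoonup\bar r,\qquad\big\|(y_n-x)-P_{y_n}(y_n-x)-(r_n-\bar r)\big\|\to0.$$

Monotonicity of $J$ gives $\liminf\langle Jr_n,r_n-\bar r\rangle\ge0$. Its $(S)_+$ property gives $\liminf\langle Jy_n,y_n-x\rangle>0$. Along a further subsequence, the bracket in (15), with $y=y_n$ and $v=y_n-x$, therefore tends to some $\sigma>0$. Thus

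$$\langle Ty_n,y_n-x\rangle\to z=\bar\omega\sum_{j\in I}\bar t_j(z_j-\Lambda\bar t_j^{\,-}e)+\sigma e.$$

If $\bar\omega=0$ or $I=\emptyset$, then $z\in\operatorname{Int}C\subset D^c$. Otherwise, (14) gives $\theta^j\le\bar t_j\le3\theta^j$ for $j\in I$, and $z\in D^c$ by (13) and (2). By Lemma 2.2, $T$ is of class $(S)_D$. □
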